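# Doubly Exponential Lower Bounds on the Double Oracle Algorithm in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The double oracle algorithm solves a game by repeatedly best responding to an equilibrium of the policies found so far. Zhang and Sandholm (2024) showed that it can take $2^{\Omega(k)}$ iterations in zero-sum partially-observable stochastic games (POSGs) with $O(k)$ states. We raise this bound to $2^{2^k}$. As in their theorem, the target accuracy is constant, the game has a pure equilibrium, the starting policies are random, and tiebreaking is arbitrary. For action sets of bounded size, our bound is optimal up to a constant factor in the top exponent. With chosen starting policies, we prove the same bound for *fully-observable* stochastic games, again under every tiebreaking rule. This answers a question of Zhang and Sandholm.

## 1 Introduction

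The *double oracle algorithm* (McMahan et al., 2003) is a standard method for zero-sum games with too many policies to enumerate. Each player keeps a set of policies. In each iteration, the algorithm solves the *meta-game* restricted to these sets, and then enlarges each set with a best response to the solution. The method underlies policy-space response oracles (Lanctot et al., 2017), which compute the responses by reinforcement learning.

Zhang and Sandholm (2024) gave the first exponential lower bounds on its number of iterations. Their main example (their Theorem 3.2) is a zero-sum POSG with $O(k)$ states and a pure equilibrium. From a random start, double oracle needs $\Theta(2^k)$ expected iterations to reach constant accuracy in this game, however ties are broken. They also asked whether an exponential bound holds in fully-observable games without adversarial best responses. To our knowledge, later work (see Section 4) has not improved on a single exponential. The known upper bound is the number of pure policies, which is *doubly* exponential in the number of states.

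We close this gap. Theorem 3 gives a POSG with $O(k)$ states in which double oracle takes more than $2^{2^k}$ iterations under the same assumptions. Theorem 4 gives the same bound in a fully-observable game. Double oracle can therefore be exponentially slower than writing out the entire game tree and solving it by linear programming (Koller et al., 1994). It can even take doubly exponential time on games that backward induction solves in polynomial time. Table 1 compares the results.

## 2 Preliminaries

We use the model of Zhang and Sandholm (2024). A *zero-sum POSG* has a finite state set $S$, action sets $A_1,A_2$, and a distribution over start states. At a nonterminal state, each player receives an observation determined by the state. The players then act simultaneously, and the next state is drawn from a distribution determined by the state and the actions. The transition graph is acyclic. Each terminal state carries a payoff in $[-1,1]$, which P2 pays to P1. The game is *fully observable* if both players observe the state itself.

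A *pure policy* maps observation sequences to actions, and a *mixed policy* is a distribution over pure policies. We write $V(\mu_1,\mu_2)$ for the expected payoff of P1. The *Nash gap* of a profile is the most that either player can gain by deviating.

Two policies are *equivalent* if they earn the same expected payoff against every opposing policy. This happens, for example, if they differ only in actions that the game ignores. We identify equivalent policies, so "unique" always means unique up to equivalence.

Our games are symmetric: $V(\mu,\mu')=-V(\mu',\mu)$. It therefore suffices to compute best responses for P1. We write $[E]$ for the indicator of a condition $E$.

### 2.1 The Double Oracle Algorithm

The algorithm takes an accuracy $\varepsilon\ge0$ and starts with one pure policy in each player's set. An iteration has three steps.

1. Compute a Nash equilibrium $(\mu_1,\mu_2)$ of the meta-game, called the *meta-Nash equilibrium*.
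2. Compute pure best responses to $\mu_2$ and $\mu_1$ in the full game.
3. Stop if the Nash gap of $(\mu_1,\mu_2)$ is at most $\varepsilon$. Otherwise add the best responses to the sets.

If the meta-Nash equilibrium and the best responses are unique, tiebreaking has no effect. To prove uniqueness of equilibria we use *complementary slackness*. Suppose $(\mu,\mu)$ is an equilibrium of a zero-sum game of value $0$. Then every equilibrium policy is supported on pure policies that earn $0$ against $\mu$, and it earns exactly $0$ against each pure policy in the support of $\mu$.

## 3 Main Results

| | Fully observable | Initialization | Meta-Nash | Best responses | Iterations |
|---|---|---|---|---|---|
| Zhang–Sandholm, Thm. 3.2 | no | random | any | any | $\Theta(2^k)$ |
| **Theorem 3** | no | random | any | any | $>2^{2^k}$ |
| Zhang–Sandholm, Thm. 3.3 | yes | random | any | adversarial | $\Theta(2^k)$ |
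| **Theorem 4(a)** | yes | adversarial | any | any | $>2^{2^k}$ |
| **Theorem 4(b)** | yes | random | any | adversarial in iteration 1 only | $>2^{2^k}$ |

*Table 1: In every row the game is zero-sum, has $O(k)$ states and a pure equilibrium, and $\varepsilon$ is a constant.*

We begin with the counting bound that our examples will match.

**Proposition 1.** *In a POSG with $n$ states, double oracle stops within $|A_1|^{2^n}+|A_2|^{2^n}$ iterations.*

*Proof.* A path in an acyclic graph is determined by its set of states, so each player can see at most $2^n$ observation sequences. Player $i$ thus has at most $|A_i|^{2^n}$ inequivalent policies. Every iteration that does not stop adds a new one for some player. ∎

Our lower bounds follow the pattern of Zhang and Sandholm's *bigger-number game*. There are policies $z_0,z_1,\dots$ such that each beats all earlier ones and $z_{t+1}$ is the best response to $z_t$. Their payoff matrix cannot be reused, because on $M$ numbers it has rank $M-O(1)$. A POSG with $O(k)$ states and bounded action sets has a normal form of rank only $2^{O(k)}$.

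Instead, our policies hold exponentially large tables of short *sketches* of a number. The game compares two numbers by looking at one random table entry. The sketches below combine the small-bias powering construction of Alon et al. (1992) with the idea of comparing numbers by hashing their prefixes (Nisan, 1993).

For the rest of the paper, fix $k\ge1$ and put
$$N=2^k,\qquad K=7k+18,\qquad \theta=\frac1{64N}.$$
Let $\Gamma=\{\pm1\}^4$, a group under coordinatewise multiplication.

**Lemma 2.** *There are functions $C,H:\Gamma^2\to\mathbb R$, and sketches $\mathrm{sk}_a(m)\in\Gamma$ for $a\in\{0,1\}^K$ and $0\le m<2^N$, with the following properties.*

1. *$C$ is antisymmetric, $|C|\le\frac16$, $-\frac12\le H\le1$, and $H(\gamma,\gamma)=1$ for all $\gamma$.*
2. *$\mathrm{sk}_a(m\oplus m')=\mathrm{sk}_a(m)\,\mathrm{sk}_a(m')$, where $\oplus$ is bitwise exclusive or. In particular, $\mathrm{sk}_a(0)$ is the identity.*
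3. *$\mathrm{sk}_a(m)$ is computable from $k,a,m$ in time $2^{O(k)}$ and space $O(N)$.*
4. *If $m>m'$, $a$ is uniform, $\gamma=\mathrm{sk}_a(m)$ and $\gamma'=\mathrm{sk}_a(m')$, then*
$$\mathbb E\,C(\gamma,\gamma')\ge4\theta,\qquad \mathbb E\,H(\gamma,\gamma')\ge4\theta,\qquad \mathbb E\,H(\gamma',\gamma)\le-4\theta .$$

*Proof.* Let $F$ be the field with $2^{2k+6}=64N^2$ elements, represented by bit vectors using the lexicographically first irreducible polynomial. Read $a$ as $(i,\xi,\omega_1,\omega_2)\in\{0,\dots,N-1\}\times F^3$. For $J\subseteq\{0,\dots,N-1\}$, define
$$h_\omega(J)=(-1)^{\langle\omega,\ \sum_{j\in J}\xi^j\rangle}.$$
If $\omega$ and $\xi$ are independent and uniform, then $\mathbb E\,h_\omega(J)$ is the probability that $\sum_{j\in J}\xi^j=0$. A nonzero polynomial of degree less than $N$ has fewer than $N$ roots, so
$$0\le\mathbb E\,h_\omega(J)\le\theta\qquad\text{for }J\ne\emptyset. \tag{1}$$

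Write $m=\sum_j m_j2^j$ in binary, let $J=\{j:m_j=1\}$, and let $J_{>i}=\{j\in J:j>i\}$. Set
$$\mathrm{sk}_a(m)=\big(h_{\omega_1}(J),\ h_{\omega_2}(J),\ h_{\omega_1}(J_{>i}),\ (-1)^{m_i}\big).$$
Properties 2 and 3 are immediate. With $p_l=\gamma_l\gamma'_l$, define
$$C(\gamma,\gamma')=\frac16\cdot\frac{1-p_1}2\cdot p_3\cdot\frac{\gamma'_4-\gamma_4}2,\qquad H(\gamma,\gamma')=\frac{p_1+p_2+p_1p_2}3+C(\gamma,\gamma').$$
If $p_1=p_2=1$, then $C=0$ and $H=1$. Otherwise the first term of $H$ is $-\frac13$. This gives property 1.

For property 4, let $\Delta$ be the set of positions where $m$ and $m'$ differ. Conditional on $i$, the mean of $6C(\gamma,\gamma')$ is
$$\tfrac12\,(m_i-m'_i)\;\mathbb E\big[h_{\omega_1}(\Delta_{>i})-h_{\omega_1}(\Delta_{\le i})\big].$$
This is zero if $i\notin\Delta$. If $i=\max\Delta$, it is at least $(1-\theta)/2$ by (1). For any other $i\in\Delta$, both sets are nonempty, so it is at least $-\theta/2$. Averaging over $i$ gives $6\,\mathbb E\,C\ge\frac1{2N}-\frac\theta2$, and hence $\mathbb E\,C\ge5\theta$.

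Finally, $p_1$, $p_2$ and $p_1p_2$ equal $h_\omega(\Delta)$ for $\omega=\omega_1$, $\omega_2$ and $\omega_1+\omega_2$, respectively. By (1), the first term of $H$ has mean in $[0,\theta]$. Both bounds on $H$ follow. ∎

It remains to force each best response to be a correct table for the next number. Our first game does this by making each iteration of double oracle carry out one step of a Turing machine.

**Theorem 3.** *For every $k\ge1$, there is a zero-sum POSG with $O(k)$ states, action and observation sets of constant size, and a pure Nash equilibrium, with the following property. Suppose that neither starting policy opens by playing a certain fixed action $k$ times. Then, in each of the first $2^{2^k}$ iterations of double oracle,*

- *the meta-Nash equilibrium and the best responses are unique, and*
- *the Nash gap is $1/2$.*

*In particular, for $\varepsilon<1/2$ and uniformly random starting policies, double oracle takes more than $2^{2^k}$ iterations with probability at least $1-2^{-k}$.*

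*Proof.* **The machine.** Let $L=2^{cK}$, for an integer constant $c$ chosen below. Divide time into epochs of length $L$. Time $t$ lies in epoch $m(t)=\lfloor t/L\rfloor$, whose parity is $e(t)=m(t)\bmod2$.

Consider a Turing machine on a circular tape with cells $a\in\mathbb Z_{2^K}$, which we identify with $\{0,1\}^K$. At step $t$ the machine receives the external bit $e(t)$. Each cell has work tracks and two registers $\mathrm{reg}_0,\mathrm{reg}_1$ with values in $\Gamma$. Initially, all registers hold the identity, cell $0$ is marked and carries the head, and the work tracks are blank.

The machine first walks around the tape to determine $k$, and sets a counter $m$ to $0$. It then repeats the following pass. It writes $\mathrm{sk}_a(m+1)$ into register $(m+1)\bmod2$ of every cell $a$, leaving the other register untouched. It waits until the external bit equals $(m+1)\bmod 2$, and then increments $m$.

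By Lemma 2, the work fits on the tape with an alphabet independent of $k$. Apart from waiting, the setup and each pass take $2^{O(K)}$ steps. Choose $c$ so that the setup and one pass together take fewer than $L$ steps. The sketches of $m+1$ are then written during epoch $m$ and stay unchanged during epoch $m+1$.

As usual, store the machine's control state in the scanned cell. The configuration at time $t$ becomes a map $X_t:\mathbb Z_{2^K}\to\Sigma$ that evolves by local rules $f_0,f_1:\Sigma^3\to\Sigma$. The alphabet $\Sigma$ and the rules do not depend on $k$. For all $a$ and all $t\le2^N$,
$$X_{t+1}(a)=f_{e(t)}\big(X_t(a-1),X_t(a),X_t(a+1)\big), \tag{2}$$
$$\mathrm{reg}_{e(t)}(X_t(a))=\mathrm{sk}_a(m(t)). \tag{3}$$

**The game.** Both action sets are $\Sigma^4$. When the game needs a bit, it reads the action through a fixed map onto $\{0,1\}$. Observations are blank except in stage 3.

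1. *Opening.* For $k$ steps, each player is asked to play a fixed action. A player who fails to do so becomes *passive*. Next, each non-passive player may *quit*, which ends the game. A lone quitter wins $1/4$, and the payoff is $0$ if both quit.
2. *Clocks.* Each player $i$ spells out a number $n_i\in\{0,\dots,2L-1\}$, lowest bit first. Write $n_i=e_iL+\ell_i$ with $0\le\ell_i<L$.
3. *Addresses.* Chance draws a hidden offset $d\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Over $K$ steps, it draws the bits of a uniform $a\in\mathbb Z_{2^K}$, lowest bit first. P1 observes the bits of $a$, and P2 observes those of $a+d$.
4. *Replies.* P1 plays $(w_{-1},w_0,w_1,u)$ and P2 plays $(w'_{-1},w'_0,w'_1,u')$.

The game ignores the later actions of a passive player. It uses clock $0$ for that player and, at that player's address $b$, the reply $(X_0(b),X_0(b),X_0(b),X_0(b))$.

Say that P1 *leads* if $n_1\equiv n_2+1\pmod{2L}$. In that case P1 receives
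$$[d=0]\;H\big(\mathrm{reg}_{e_2}(w_0),\mathrm{reg}_{e_2}(u')\big)\;-\;\theta\,\big[\,w_d\ne u'\ \text{ or }\ u\ne f_{e_2}(w_{-1},w_0,w_1)\,\big]. \tag{4}$$
If P2 leads, then P2 receives the same expression with the players exchanged and $d$ replaced by $-d$. If neither leads, P1 receives
$$[d=0]\;C\big(\mathrm{reg}_{e_1}(u),\mathrm{reg}_{e_2}(u')\big)+\theta\,\mathrm{sign}(\ell_1-\ell_2). \tag{5}$$

The game is symmetric, and its payoffs lie in $[-1,1]$. Mutual quitting is a pure equilibrium.

The game lasts $O(k)$ steps. Besides the step number, the state needs only a constant amount of information:

- which players are passive;
- the carries and running results of the two tests for leading, the running comparison of $\ell_1$ with $\ell_2$, and the bits $e_1,e_2$;
- the offset $d$, the carry in $a+d$, and the two current address bits;
- whether each address is zero so far, which determines a passive player's reply.

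Hence there are $O(k)$ states.

**The policies.** All passive policies are equivalent, and we call them $z_0$. For $t\ge1$, let $z_t$ complete the opening without quitting, announce the clock $t\bmod 2L$, and reply at address $a$ with
$$\big(X_{t-1}(a-1),\ X_{t-1}(a),\ X_{t-1}(a+1),\ X_t(a)\big).$$

**Claim A.** *For $t<2^N$, the unique best response to $z_t$ is $z_{t+1}$, and it earns $1/2$.*

Quitting earns $1/4$. Any other pure policy has a fixed clock, since nothing is observed before stage 3. If $z_t$ leads, the responder earns at most $\frac14+\theta$, because $H\ge-\frac12$. If neither leads, the responder earns at most $\frac1{12}+\theta$. Both bounds are below $1/2$.

If the responder leads, then (4) has mean at most $1/2$, and equality requires that the penalty is never charged. Every pair $(a,d)$ has positive probability. So at every address $a$, equality forces $w_d=X_t(a+d)$ for all three offsets, and then $u=X_{t+1}(a)$ by (2). These are the replies of $z_{t+1}$. They do earn $1/2$, since $H(\gamma,\gamma)=1$.

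**Claim B.** *$V(z_t,z_s)>0$ whenever $0\le s<t\le2^N$.*

We apply (3) and Lemma 2 in three cases.

- *$z_t$ leads.* If $t=s+1$, use Claim A. Otherwise $t-1-s$ is a positive multiple of $2L$. Then $e(t-1)=e(s)$ and $m(t-1)>m(s)$. The arguments of $H$ in (4) are $\mathrm{sk}_a(m(t-1))$ and $\mathrm{sk}_a(m(s))$, so $V(z_t,z_s)\ge2\theta-\theta>0$.
- *$z_s$ leads.* The second argument of $H$ is $\mathrm{sk}_a(m(t))$. If $s\ge1$, then $t-(s-1)$ is a positive multiple of $2L$, and the first argument is $\mathrm{sk}_a(m(s-1))$ with $m(s-1)<m(t)$. If $s=0$, the first argument is $\mathrm{sk}_a(0)$, and $m(t)>0$ because $t\ge2L-1$. In both cases $z_s$ earns at most $-2\theta$.
- *Neither leads.* If $m(t)>m(s)$, then (5) has mean at least $2\theta-\theta$. If $m(t)=m(s)$, the term with $C$ vanishes and $\ell_1>\ell_2$, so the payoff is $\theta$.

**The run.** Both players start with $z_0$. Suppose that both sets equal $\{z_0,\dots,z_t\}$, with $t<2^N$. By Claim B and complementary slackness, $(z_t,z_t)$ is the unique meta-Nash equilibrium. By Claim A, its Nash gap is $1/2$ and both players add $z_{t+1}$. Induction covers the first $2^N$ iterations.

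A uniformly random policy completes the opening with probability $|\Sigma|^{-4k}\le4^{-k}$. A union bound over the two players gives the last statement. ∎

This proof hides the offset $d$ in order to move information between table entries. A fully-observable game cannot hide anything in its state. However, a player facing a *mixed* policy does not know which pure policy was drawn. Liu et al. (2022) used this fact to prove lower bounds for learning in Markov games. We use it to run a $2^k$-bit counter, and we keep the meta-Nash equilibrium mixed by embedding the counter in rock-paper-scissors.

**Theorem 4.** *For every $k\ge1$, there is a zero-sum fully-observable stochastic game with $O(k)$ states, action sets of constant size, and a pure Nash equilibrium, such that the following hold for $\varepsilon\le1/16$.*

*(a) There are starting policies from which double oracle takes more than $2^{2^k}$ iterations. In each of the first $2^{2^k}$ iterations, the meta-Nash equilibrium and the best responses are unique.*

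*(b) With probability at least $1-2^{-k}$ over uniformly random starting policies, the best responses in the first iteration can be chosen so that double oracle takes more than $2^{2^k}$ iterations, whatever choices are made later.*

*Proof.* **The counter.** For each $a\in\{0,1\}^K$, take a *top node* of height $k+1$. Its only child is the root of a complete binary tree of height $k$, whose leaves are the bit positions $0,\dots,N-1$. Nodes of heights $1,\dots,k$ are *inner*. An inner node covers a block of consecutive positions, and its children cover the lower and upper halves of that block. A block is *full* at time $t$ if all bits of $t$ in it are $1$.

Let $\mathsf{lo},\mathsf{hi},\mathsf{none}$ be three distinct elements of $\Gamma$. For $0\le t<2^N$, give each node $v$ in tree $a$ a *memory* $M_t(v)\in\Gamma$:

- The top node holds $\mathrm{sk}_a(t)$.
- An inner node holds $\mathsf{lo}$ if only its lower half is full, $\mathsf{hi}$ if only its upper half is full, and $\mathsf{none}$ if both or neither are full.
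- Leaf $i$ always holds $\mathrm{sk}_a(2^{i+1}-1)$.

At an inner node, the memory $\mathsf{lo}$ *points* to the upper child, and every other element of $\Gamma$ points to the lower child. At a top node, every memory points to the only child.

Fix $t\le2^N-2$, and let $\nu$ be the position of the lowest zero bit of $t$. Following the pointers from a top node leads to leaf $\nu$. Call the nodes on this path *active*, and let $g$ be the memory of the active leaf. The memories change from time $t$ to time $t+1$ as follows.

- The top memory is multiplied by $g$. This follows from Lemma 2 and $t\oplus(t+1)=2^{\nu+1}-1$.
- An inactive inner node keeps its memory. Its block either is unchanged or goes from all ones to all zeros.
- For an active inner node, let $c$ be the number of active inner nodes strictly below it whose memory is not $\mathsf{hi}$. The half containing $\nu$ becomes full exactly when $c=0$. If $c=0$, the update is $\mathsf{none}\to\mathsf{lo}$, $\mathsf{lo}\to\mathsf{hi}$, $\mathsf{hi}\to\mathsf{none}$. If $c>0$, then $\mathsf{lo}$ becomes $\mathsf{none}$ and the other two values are unchanged.

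We encode what an active node needs to know in a single number. Fix a bijection $n:\Gamma\to\{0,\dots,15\}$. Define the *charge* of memory $u$ at height $j$ by
$$q_0(u)=1+(k+1)n(u),\qquad q_j(u)=[u\ne\mathsf{hi}]\quad(1\le j\le k),\qquad q_{k+1}(u)=0.$$
For an active node $v$, let $Q(v)$ be the total charge of the active nodes strictly below it. At the leaf, $Q(v)=0$. Elsewhere $Q(v)=1+(k+1)n(g)+c$ with $0\le c\le k$. Thus $Q(v)\le D:=16(k+1)$.

Let $b_1<\dots<b_{31}$ be the numbers $(k+1)l+\frac32$ for $0\le l\le15$, together with $(k+1)l+\frac12$ for $1\le l\le15$. Define the *correct report* at $v$ by
$$r_t(v)=\begin{cases}1+\#\{l:b_l<Q(v)\}&\text{if $v$ is active,}\\0&\text{otherwise.}\end{cases}$$
At an active non-leaf, this report determines $g$ and whether $c=0$. Hence there are maps $\Phi_j:\Gamma\times\{0,\dots,32\}\to\Gamma$, with $\Phi_j(u,0)=u$, such that at every node of height $j$,
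$$M_{t+1}(v)=\Phi_j\big(M_t(v),r_t(v)\big). \tag{6}$$

**The game.** We use payoffs in $[-4,4]$ and divide by $4$ at the end. Set
$$\delta=\frac\theta{400},\quad \eta=\frac1{100(k+1)},\quad \zeta=\frac1{200(k+1)D},\quad B=\frac{2D}\eta,\quad \kappa=\frac\delta{2B}.$$
Note that $(1+32\zeta)^{k+1}\le1+\frac1{5D}$ and $(1-\eta)^{k+1}\ge0.99$.

The game opens with $k$ steps in which each player must play a fixed action. The first player to fail *forfeits* and loses $3$. If both first fail at the same step, the game ends with payoff $0$. Next, each player may quit. A lone quitter wins $1/8$, and the payoff is $0$ if both quit. Mutual quitting is a pure equilibrium.

Chance then reveals a uniform $a\in\{0,1\}^K$ one bit at a time, while actions are ignored. Play moves to the top node of tree $a$ and descends from there. The state records only the step number and the most recent bit or direction. The history of states identifies the node, so a policy chooses an action at every node separately. The rules below depend only on the height, so $O(k)$ states suffice.

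The actions are *paper* $\mathsf{pa}$, *scissors* $\mathsf{sc}$, and the *work actions*
$$x=(\varphi,u,r)\in\mathbb Z_3\times\Gamma\times\{0,\dots,32\},$$
which play the role of rock. The three components are a phase, an old memory and a report. At height $j$, the *new memory* of $x$ is $\hat x=\Phi_j(u,r)$.

Define an antisymmetric *base payoff* $G$. For every work action $x$, let
$$G(\mathsf{pa},x)=G(\mathsf{sc},\mathsf{pa})=G(x,\mathsf{sc})=3.$$
For work actions $x=(\varphi,u,r)$ and $y=(\varphi',u',r')$, let
$$G(x,y)=\begin{cases}H(u,\hat y)-\theta\,[u\ne\hat y]&\text{if }\varphi=\varphi'+1,\\ C(\hat x,\hat y)&\text{if }\varphi=\varphi'.\end{cases}$$

A work action $x=(\varphi,u,r)$ *leads* $y$ if $y$ is paper, scissors, or a work action of phase $\varphi-1$. If neither action leads, play moves to each child with probability $\delta$. If $x$ leads $y$ at a node of height $j$, two rules apply.

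- Play moves to each child with probability $\delta(1+\zeta r)$. This is multiplied by $1-\eta$ if $y$ is a work action and $\hat y$ does not point to that child.
- If $r\ge1$, the leader receives a *bonus* from the opponent. It equals $\kappa\delta^jB$ if $y$ is a work action, and $\kappa\delta^j\big(q_j(u)-\zeta\sum_{l<r}b_l-B\big)$ if $y=\mathsf{sc}$.

All other bonuses are zero. With the remaining probability $p$, the game ends at the current node. The payoff is then the base payoff plus $1/p$ times the bonus. Thus a visit to a node contributes exactly its bonus in expectation.

The game is symmetric. Every bonus has absolute value at most $\delta$, and $p\ge1-3\delta$. This gives two estimates.

- **(E1)** If the game ends at a node, the payoff is within $2\delta$ of the base payoff there.
- **(E2)** Conditional on reaching a node, the expected payoff is within $\delta+3\delta(4+3)=22\delta$ of the base payoff there.

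**The policies.** The following policies neither forfeit nor quit. Let $\mathsf{pa}$ and $\mathsf{sc}$ also denote the policies that play these actions at every node. Let $z_0$ play $(0,M_0(v),0)$ at node $v$. For $t\le 2^N-2$, let $z_{t+1}$ play
$$\big((t+1)\bmod3,\ M_t(v),\ r_t(v)\big).$$
By (6), the new memory of $z_t$ at $v$ is $M_t(v)$.

Put $\lambda_t=V(z_t,\mathsf{sc})/3$. By (E1), $|3\lambda_t-3|\le2\delta$. Let $\mu_t$ mix $z_t,\mathsf{sc},\mathsf{pa}$ in the proportions $1:1:\lambda_t$.

**Claim C.** *If both sets equal $\{\mathsf{pa},\mathsf{sc},z_0,\dots,z_t\}$, then $(\mu_t,\mu_t)$ is the unique meta-Nash equilibrium.*

Let $s<t$. We bound the base payoff of $z_t$ against $z_s$ at the top node, averaged over $a$, using Lemma 2.

- If $t=s+1$, it equals $1$.
- If $t\equiv s+1\pmod3$ and $t>s+1$, the arguments of $H$ are sketches of $t-1$ and $s$. The average is at least $4\theta-\theta$.
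- If $s\equiv t+1\pmod3$, then $z_s$ leads, and the arguments of $H$ are sketches of $\max(s-1,0)$ and $t$. The average for $z_t$ is at least $4\theta$.
- If $t\equiv s\pmod 3$, the bound on $C$ gives at least $4\theta$.

By (E2), $V(z_t,z_s)\ge3\theta-22\delta>2\theta$. Consequently,
$$(2+\lambda_t)\,V(z_s,\mu_t)=V(z_s,z_t)+3\lambda_s-3\lambda_t\le-2\theta+4\delta<0.$$

On $(z_t,\mathsf{sc},\mathsf{pa})$, the payoff matrix is
$$3\begin{pmatrix}0&\lambda_t&-1\\-\lambda_t&0&1\\1&-1&0\end{pmatrix}.$$
Its kernel is spanned by $(1,1,\lambda_t)$. So $(\mu_t,\mu_t)$ is an equilibrium, and complementary slackness shows that it is the only one.

**Claim D.** *For $t\le2^N-2$, the unique best response to $\mu_t$ is $z_{t+1}$, and it earns more than $1/4$.*

At every node, the base payoffs of $z_{t+1}$ against $z_t,\mathsf{sc},\mathsf{pa}$ are $1,3,-3$. By (E1),
$$V(z_{t+1},\mu_t)\ge\frac{1-6\delta}{3+\delta}>\frac14.$$
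A best response therefore neither forfeits nor quits, and it reaches every node with positive probability. We determine its actions in two steps.

*Step 1: phases and old memories.* Fix a best response and a node $v$. There are at most $k+1$ transitions from the top node to $v$, and each has probability between $\delta(1-\eta)$ and $\delta(1+32\zeta)$. Conditional on reaching $v$, the probabilities of the three opposing policies are therefore within a factor $1.02$ of one another. Each is within $0.01$ of $1/3$.

Call an action at $v$ *faithful* if it has the form $((t+1)\bmod 3,M_t(v),r)$. A faithful action has conditional expected base payoff at least $0.26$. Paper and scissors have at most $0.06$. An unfaithful work action has the same base payoffs as a faithful one against $\mathsf{sc}$ and $\mathsf{pa}$. Against $z_t$ it gets at most $\max\{1-\theta,\frac16,\frac12+\theta\}=1-\theta$, whereas a faithful action gets $1$.

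Replacing an unfaithful action at $v$ by a faithful one thus raises the conditional expected base payoff by at least $\theta/4$. By (E2), it raises the conditional expected payoff by at least $\theta/4-44\delta>0$. So a best response is faithful at every node.

*Step 2: reports.* A policy that is faithful everywhere always leads. Its base payoffs against $z_t,\mathsf{sc},\mathsf{pa}$ are $1,3,-3$, wherever the game ends. Its reports therefore affect only the expected total bonus.

If such a policy reaches $v$ with probability $R(v)$ against $\mathsf{sc}$, it does so with probability $\rho(v)R(v)$ against $z_t$. The factor $\rho(v)$ does not depend on the reports. It equals $1$ if $v$ is active and is at most $1-\eta$ otherwise.

The policies $z_t$ and $\mathsf{sc}$ have exactly equal weight in $\mu_t$, and there is no bonus against $\mathsf{pa}$. Write $q(v)=q_j(M_t(v))$ for $v$ of height $j=j(v)$, and put
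$$\beta_v(r)=[r\ge1]\Big(q(v)-\zeta\sum_{l<r}b_l-B\big(1-\rho(v)\big)\Big).$$
A best response chooses reports $r(v)$ to maximize $\sum_vR(v)\,\delta^{j(v)}\beta_v(r(v))$. Each child $v'$ of $v$ has $R(v')=\delta(1+\zeta r(v))R(v)>0$. By backward induction, the reports are optimal exactly when each attains the maximum in
$$W(v)=\max_{0\le r\le32}\big\{(1+\zeta r)Y(v)+\beta_v(r)\big\},\qquad Y(v)=\sum_{v'\text{ child of }v}W(v'). \tag{7}$$

Suppose $v$ is inactive. Its children are inactive too, so inductively $Y(v)=0$. For $r\ge1$ we have $\beta_v(r)\le D-B\eta<0$. Hence $r=0$ is the unique maximizer, and $W(v)=0$.

Suppose $v$ is active. Then $\rho(v)=1$, and (7) gives
$$Y(v)+q(v)\le W(v)\le(1+32\zeta)Y(v)+q(v),$$
where the lower bound comes from $r=1$. Induction up the active path yields
$$Q(v)\le Y(v)\le(1+32\zeta)^{j(v)}Q(v)\le Q(v)+\tfrac15 .$$
Raising the report from $0$ to $1$ changes the objective in (7) by $\zeta Y(v)+q(v)$. This is positive, because $q(v)\ge1$ at the leaf and $Y(v)\ge1$ elsewhere. For $r\ge1$, raising the report from $r$ to $r+1$ changes the objective by $\zeta(Y(v)-b_r)$. Since $Q(v)$ is an integer and $b_r$ is half an odd integer, this change is nonzero and has the sign of $Q(v)-b_r$. The unique maximizer is therefore $r_t(v)$, which proves Claim D.

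**The run.** For (a), start both players at $z_0$. Against $z_0$, paper receives exactly $3$ wherever the game ends. Any other action receives at most $1+2\delta$ if the game ends at its node. The game ends at each node with positive probability, so $\mathsf{pa}$ is the unique best response.

In iteration 2, the unique meta-Nash equilibrium is $(\mathsf{pa},\mathsf{pa})$. By the same argument, the unique best response is $\mathsf{sc}$. The Nash gap is $3$ in both iterations.

Claims C and D now apply to iteration $t+3$ for each $t=0,\dots,2^N-2$. After the payoffs are divided by $4$, the Nash gap exceeds $1/16$ in all these iterations. This proves (a).

For (b), with probability at least $1-2^{-k}$ both random starting policies fail the opening. Before rescaling, the first Nash gap is then at least $3$, and $z_0$ is a best response for each player. Choose it for both. The starting policies lose $3$ against every policy used in (a). Each equilibrium in (a) thus remains an equilibrium, and by complementary slackness it remains unique. From iteration 2 onward, the algorithm repeats the run in (a). ∎

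All probabilities and payoffs in both games are rationals with $O(k^2)$ bits, so the games have descriptions of length polynomial in $k$.

## 4 Discussion and Related Work

### 4.1 Other Lower Bounds

Several results bound the number of iterations in terms of the number $M$ of pure strategies. Hazan and Koren (2016) prove a bound of $\tilde\Omega(\sqrt M)$ for algorithms with best-response oracles. Zhang et al. (2026) consider meta-solvers that see only the restricted game. For each, they build a matrix game in which the algorithm either fails to converge or needs $M-1$ iterations. Li and Huang (2026) extend the bigger-number bound of Zhang and Sandholm to every meta-solver. None of these results represents a hard game with $O(\log\log M)$ states, as a doubly exponential bound requires. Anagnostides et al. (2026) obtain doubly exponential bounds in a different setting, follow-the-regularized-leader in potential games.

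The idea of making an algorithm simulate a computation has precedents for the simplex method (Disser and Skutella, 2015; Fearnley and Savani, 2015) and for no-regret learning (Andrade et al., 2022). In our setting, old policies are never discarded, and they could re-enter the meta-Nash equilibrium and corrupt the simulation. Lemma 2 keeps them out for doubly exponentially many iterations.

### 4.2 Modifications of Double Oracle

Zhang and Sandholm (2024) propose *$\alpha$-double oracle*, which adds a best response only if it gains at least $\alpha$, where $\alpha\le\varepsilon$. In Theorems 3 and 4(a), both players gain more than $\varepsilon$ in every iteration we analyze. Those bounds therefore hold unchanged for this variant.

Other work speeds up the algorithm on Zhang and Sandholm's examples. Dziwoki and Horčík (2025) perturb the best responses, which solves the bigger-number games in logarithmically many expected iterations. Li and Huang (2026) show that suitable full-support meta-solvers solve the zero-sum tree-form example in $O(k)$ iterations. Assos et al. (2023) bound the running time of another variant in terms of learning-theoretic dimensions of the game. Our proofs assume exact meta-Nash equilibria and exact best responses, and we make no claim about these algorithms.

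## 5 Conclusions and Future Research

Consider zero-sum POSGs with $n$ states and action sets of a sufficiently large constant size. Proposition 1 and Theorems 3 and 4 show that the worst-case number of double oracle iterations is $2^{2^{\Theta(n)}}$. This holds at constant accuracy, under every tiebreaking rule, and even for fully-observable games. Two questions remain.

- In fully-observable games, does the doubly exponential bound hold with random initialization and arbitrary tiebreaking together? Theorem 4 needs either a chosen start or a chosen tiebreak in the first iteration.
- Does it hold when best responses are perturbed, or when the meta-solver gives positive weight to every policy found so far?
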